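\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Training-free Guidance with Polylogarithmically Many Samples\\ for Typical Values of Coarse-to-Fine Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo guidance steers a frozen generative flow by drawing $K$ clean samples from the posterior at each step and weighting them with a predictor. Importance sampling theory suggests that $K$ must exceed the inverse probability of the target. We prove that, for the squared-error targets of inverse design, exponentially fewer samples can suffice. Suppose that posterior samples are exact and that the target is a typical value of a $k$-dimensional property. Suppose also that the flow reveals this property from coarse to fine, in a sense measured by a constant $\Lambda$, on a time grid that skips no scale. For fixed $k$ and fixed average total variation error, $K=\widetilde O(\Lambda^kN^{k+1})$ samples per step then produce the conditional law, where $N$ is the number of binary digits to which the property is specified. Resampling unguided outputs can require order $2^{kN}$ samples. The theorem covers masked, Gaussian and multimodal flows, and depends on the data dimension only through $\Lambda$ and $N$. Under its assumptions, the exponent $k+1$ is optimal among all rules that select one of $K$ posterior samples per step. With a binary classifier as predictor the gain disappears: on every model, the same algorithm raises probabilities by a factor below $1.79K$.
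\end{abstract}

\section{Introduction}

Inverse design asks for samples on which a property $\cE$ takes a prescribed value $c$. Training-free guidance tries to obtain them from an unconditional generative model and an off-the-shelf predictor. Since discrete variables offer no gradient, TFG-Flow \citep{lin} guides them by sampling. At each step it draws $K$ candidate clean samples, gives them weights of the form $f_c=\exp(-|\cE-c|^2/2\sigma^2)$, and moves toward the candidates in proportion to these weights.

The value of this method depends on how large $K$ must be. \citet[Theorem 3.4]{lin} show that a number of samples logarithmic in the number $n$ of tokens estimates one guided rate matrix. However, the constant in their proof contains $(\inf f_c)^{-4}$, which is exponentially large in $1/\sigma^2$ for these weights. Even sharp importance sampling bounds require a sample size exponential in the information carried by the target \citep{cd}, typically of order $\sigma^{-k}$ for $k$ properties. At that sample size one could skip guidance and resample unguided outputs. Yet the ablation of \citet{lin} finds $K\approx16$ sufficient. Can the estimator generate the right law with far fewer samples than importance sampling needs?

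We show that it can. At small $\sigma$ the weights collapse onto the candidate whose property value $z$ is nearest to $c$. The step that follows is an \emph{exact} guided step toward the wrong value $z$. This does little harm while the noisy state is too coarse to distinguish $z$ from $c$. By the time it can distinguish them, the candidates have concentrated and the nearest one is closer. The estimator therefore passes through all scales of the property without being told what they are.

Our contributions are the following. Posterior samples are assumed exact, as in the theorem of \citet{lin}. The upper bounds average over targets drawn from the law of the property, blurred at scale $\sigma$.
\begin{itemize}
\item For $\Lambda$-regular flows on a grid that skips no scale (Definition~\ref{def}), $K=\widetilde O(\Lambda^kN^{k+1})$ samples make the whole guided trajectory accurate in total variation, for fixed $k$ and fixed error. Here $N$ is logarithmic in the precision (Theorem~\ref{main}).
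\item We verify regularity in two settings. For nondegenerate local counts with variance $O(n)$, under bounded-degree Markov random fields with conditional probabilities bounded below, $K=\widetilde O(\log^{k+1}n)$ suffices for \emph{every} $\sigma$ (Corollary~\ref{mrf}). For continuous and multimodal data with Lipschitz predictors, smoothly varying conditional laws and a suitable mask schedule, $K$ is polylogarithmic in $1/\sigma$ (Corollary~\ref{multi}).
\item On the class of regular flows, no selection rule improves the exponent $k+1$ (Theorem~\ref{lower}). For binary predictors, the algorithm gains only a constant factor over best-of-$K$, on every flow (Theorem~\ref{binary}).
\end{itemize}

\section{Preliminary}

\subsection{Flows as Markov chains}

\paragraph{General flows.} A \emph{flow} is a Markov chain $G_0,G_1,\dots,G_M$ on standard Borel spaces, where $G_0$ is deterministic and $G_M$ is the clean sample. Its law is $P$ and its kernels are $P_m$. The property is $Z=\cE(G_M)\in\R^k$. We write $\pi_m$ for the law of $Z$ given $G_m$, and $P_m^z$ for the law of $G_{m+1}$ given $G_m$ and $Z=z$. The dependence on $G_m$ is left implicit.

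\paragraph{Multimodal flows.} For data $(X,a)\in\R^d\times\mathcal A^n$ with $\mathcal A$ finite, fix times $0=t_0<\dots<t_M=1$. Tokens are unmasked at independent, identically distributed random times. The continuous part is observed through $Y_s=sX+W_s$, where $W$ is a Brownian motion and $s=t^2/(1-t)^2$. The state $G_m$ consists of $Y_{s_m}$ and the tokens unmasked by time $t_m$, and $G_M=(X,a)$. Given $X$, the rescaled state $tY_s/s$ has law $\mathcal N(tX,(1-t)^2I)$. With mask probability $1-t$, this is a stochastic version of the flow of \citet{campbell}, with the same marginals.

\subsection{Monte Carlo guidance}

Let $f_c(z)=\exp(-|z-c|^2/2\sigma^2)$ with $\sigma>0$. At step $m$, draw $K$ independent clean samples given $G_m$, and select one with probability proportional to its weight. Then draw $G_{m+1}$ from the bridge, that is, from its law given $G_m$ and the selected clean sample (Appendix~\ref{code}). For a masked token, the transition probability given the candidates is $\Delta t$ times the rate estimate of \citet{lin}.

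Call the resulting path law $Q^c$. By symmetry among the candidates, its kernel is
\begin{equation}\label{kernel}
Q^c_m=\int\phi^c_m(z)\,P^z_m\,\pi_m(dz),\qquad
\phi^c_m(z)=K\,\E_S\!\left[\frac{f_c(z)}{f_c(z)+S}\right],
\end{equation}
where $S$ is the total weight of $K-1$ independent draws from $\pi_m$. Note that $\int\phi_m^c\,d\pi_m=1$.

\paragraph{Notation.} We write $I$ for mutual information and $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The latter is jointly convex and is bounded by both $\KL$ and $\chi^2$. The Fisher information of a density $\rho$ is $\mathcal J(\rho)=4\int|\nabla\sqrt\rho|^2$, and is convex in $\rho$. Unless stated otherwise, $\lesssim$ hides constants that depend only on $k$. The notation $\widetilde O(x)$ also hides powers of $\log x$.

\section{Methodology}

\paragraph{Problem setup.} Let $C=Z+\sigma\xi$, with $\xi$ an independent standard Gaussian. The law $P^c$ of the path given $C=c$ is $P$ reweighted by $f_c(Z)$. It is the ideal guided flow, and its endpoint has the desired law. We bound $\E\,\TV(P^C,Q^C)$, which also bounds the error of the output. Up to the blur $\sigma\xi$, this choice of target follows the benchmark of \citet{lin}, which draws targets from the property distribution of the data.

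For comparison, suppose that $Z$ has density at most $\rho_{\max}$. A conditional sample has its property within $2\sqrt k\sigma$ of $C$ with probability at least $3/4$. One of $K$ unguided samples does so with probability $\lesssim K\rho_{\max}\sigma^k$. Resampling unguided outputs therefore needs $K\gtrsim1/(\rho_{\max}\sigma^k)$ to reach error $1/2$.

\subsection{Properties revealed from coarse to fine}

Let $U_r=Z+r\upsilon$, where $\upsilon$ is independent and uniform on $[-1,1]^k$. Then $I(Z;G_m\mid U_r)$ measures what the noisy state knows about the digits of $Z$ below scale $r$.

\begin{definition}\label{def}
Let $\Lambda\ge1$. A flow with property $Z$ is \emph{$\Lambda$-regular} with scales $v_0\ge\dots\ge v_M\ge0$ if, for every $m$,
\begin{enumerate}
\item[(R1)] $\E|Z-\E[Z\mid G_m]|^2\le v_m^2$;
\item[(R2)] $I(Z;G_m\mid U_r)\le\Lambda^2r^2/v_m^2$ for all $r>0$, whenever $v_m>0$.
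\end{enumerate}
The grid \emph{skips no scale} if $v_{m+1}\ge v_m/2$ whenever $m<M$ and $v_m>\sigma$. The number of scales is
\[
N=1+\log_2^+\frac{v_0}{\max\{\sigma,v_M\}}.
\]
\end{definition}

Thus the state locates the property to within $v_m$ and knows little below scale $v_m/\Lambda$. Both conditions are averages under the unguided flow, and the algorithm uses neither $v_m$ nor $\Lambda$. Condition (R2) can be checked as follows.

\begin{proposition}\label{criteria}
Let $\pi$ be the law of $Z$ given a noisy state $G$, and let $e_1,\dots,e_k$ be the standard basis.
\begin{enumerate}
\item[(a)] If $Z\in\mathbb Z^k$, then $I(Z;G\mid U_r)\le32r^2\sum_{j=1}^k\E H^2(\pi,\pi(\cdot-e_j))$.
\item[(b)] If $\pi$ has a density, then $I(Z;G\mid U_r)\le4r^2\,\E\mathcal J(\pi)$.
\item[(c)] If $G=sX+W_s$ and $z\mapsto\mathrm{Law}(X\mid Z=z)$ is $L$-Lipschitz in the $2$-Wasserstein distance, then $I(Z;G\mid U_r)\le kL^2sr^2$.
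\end{enumerate}
\end{proposition}

\subsection{Early steps: selection as nearest-neighbor search}

By \eqref{kernel}, the algorithm mixes exact kernels $P^z_m$. Early on, it mostly uses values $z$ close to the target. Along the unguided flow, the discrepancies between nearby kernels add up to the information in (R2), however many steps there are. To use this, we need to know that selection does not favor the values $z$ at which the discrepancy is large. The next lemma extends the nearest-neighbor lemma of \citet{stone} to all temperatures.

\begin{lemma}[Soft Stone lemma]\label{softstone}
Let $\phi^c$ be defined by \eqref{kernel} from any law $\pi$ on $\R^k$, and let $C\sim\pi*\mathcal N(0,\sigma^2I)$. Then $\E\,\phi^C(z)\lesssim1$, uniformly in $\pi$, $\sigma$, $K$ and $z$.
\end{lemma}

\subsection{Late steps: a bound free of dimension and step count}

Once the posterior spread of $Z$ approaches $\sigma$, many candidates have appreciable weight. This phase needs no regularity.

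\begin{proposition}\label{late}
Consider any flow and any weight $F=f(G_M)\in(0,1]$. Let $P^f$ be $P$ reweighted by $F$, and let $Q$ be the law of Monte Carlo guidance with weight $f$. For $4/K\le\alpha\le1$,
\[
\TV(P^f,Q)\le\min\Big\{1,\frac{\alpha}{\E F}\Big\}+\frac9{K\alpha}+5K^3e^{-K\alpha/32}\sqrt{\E\log(1/F)}.
\]
\end{proposition}

\subsection{Combining the two phases}

\begin{theorem}[Polylogarithmic sample size]\label{main}
There is a constant $A_k$, depending only on $k$, such that for every $\Lambda$-regular flow whose grid skips no scale, and every $K\ge3$,
\[
\E\,\TV(P^C,Q^C)\le A_k\left(\frac{\Lambda^kN^{k+1}(\log K)^{1+k/2}}{K}\right)^{2/(3k+4)}.
\]
In particular, for fixed $k$ and fixed error, $K=\widetilde O(\Lambda^kN^{k+1})$ suffices.
\end{theorem}

The bound does not depend on the number of steps. With one step per scale, the whole run uses $\widetilde O(\Lambda^kN^{k+2})$ posterior samples and predictor calls.

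The result tolerates an imperfect posterior sampler. Suppose that its total variation error at step $m$, averaged over the \emph{unguided} law of $G_m$, is $\eta_m$. Then the error is at most three times the bound above plus $2K\sum_m\eta_m$ (Appendix~\ref{mainproof}).

\subsection{Limits of selection}

\begin{theorem}[The exponent is optimal]\label{lower}
For every $k$ there are constants $\Lambda_k,a_k>0$ with the following property. For arbitrarily large $N$, there are a value of $\sigma$ and a $\Lambda_k$-regular flow with $N$ scales, skipping none, on which $K\le a_kN^{k+1}$ samples do not suffice. Precisely, take any rule that at each step selects one of $K$ posterior samples and follows its bridge, using $c$ and the past arbitrarily. Its output has average total variation error at least $1/4$.
\end{theorem}

The gain also relies on a predictor that tells near misses from far ones.

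\begin{theorem}[Binary predictors]\label{binary}
Run Monte Carlo guidance on any flow with a weight in $\{0,1\}$, selecting uniformly when all weights vanish. Its path law satisfies
\[
\frac{dQ}{dP}\le\exp\Big(\sum_{j=1}^{K-1}\frac1j\Big)<1.79K.
\]
The first bound is the best possible over all flows.
\end{theorem}

The weights $\one\{|Z-c|\le\sigma\}$ and $f_c(Z)$ describe nearly the same design goal. If $Z$ has bounded density, the first needs $K$ of order at least $\sigma^{-k}$. If the flow is regular, the second needs only a power of $\log(1/\sigma)$.

\section{Applications}

\subsection{Structure guidance for discrete data}

Our first application is to counts of local substructures. These may be nonlinear functions of neighboring tokens.

\begin{corollary}\label{mrf}
Let $d=0$ and let the mask probability be $1-t$. Fix a graph on the $n$ sites with maximum degree $D$, and assume the following.
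\begin{enumerate}
\item[(i)] The data law is a Markov random field on this graph, with $p(a_i\mid a_{-i})\ge\kappa>0$ always.
\item[(ii)] $\cE=\sum_i\psi_i$, where $\psi_i\in\mathbb Z^k$ depends only on site $i$ and its neighbors, $|\psi_i|\le B$, and $\E|Z-\E Z|^2\le Bn$.
\item[(iii)] For each $j\le k$, there are at least $\kappa n$ sites $i$ such that some two configurations differing only at $i$ have property values differing by $e_j$.
\end{enumerate}
Suppose that $1+n(1-t_m)$ falls by a factor of at most $4$ per step. Then, for every $\sigma>0$, Theorem~\ref{main} applies with $N\le1+\frac12\log_2(n+1)$ and with $\Lambda$ depending only on $k,D,\kappa,B$.
\end{corollary}

Thus $K=\widetilde O(\log^{k+1}n)$ suffices, with no dependence on $\inf f_c$. The bound is uniform as $\sigma\to0$, where the counts must be matched exactly. The proof also shows that every value of $Z$ has probability $O(n^{-1/2})$, so in this limit resampling unguided outputs needs polynomially many samples.

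\subsection{Property guidance for continuous and multimodal data}

\begin{corollary}\label{multi}
Let the mask probability be at most $1/(1+s)$, for example $(1-t)^2$, and let $V_0=\E|Z-\E Z|^2<\infty$. Assume one of the following conditions on the predictor.
\begin{enumerate}
\item[(P1)] $\cE(x,a)=\Theta x+\sum_i\psi_i(a_i)$. Put $B=V_0+\|\Theta\|_F^2+\sum_i\E|\psi_i|^2$.
\item[(P2)] $\cE$ is $L$-Lipschitz in $x$ and changes by at most $D$ under any change of $a$. Put $B=V_0+2L^2d+2D^2n$.
\end{enumerate}
Assume also one of the following conditions on the data.
\begin{enumerate}
\item[(D1)] $\cE$ is $C^1$ in $x$, and there are square-integrable $V(x,a)\in\R^{d\times k}$ and $\delta(x,a)\in\R^k$ such that $(\partial_x\cE)V=I_k$ and $\E[V^{\mathsf T}\nabla_xg]=\E[g\delta]$ for all bounded $g$ with bounded continuous $x$-gradient. Put $J=4\max\{\E|\delta|^2,\E\|V\|_F^2\}$.
\item[(D2)] $n=0$ and $z\mapsto\mathrm{Law}(X\mid Z=z)$ is $L'$-Lipschitz in the $2$-Wasserstein distance. Put $J=kL'^2$.
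\end{enumerate}
Suppose that $1+s_{m+1}\le4(1+s_m)$ for $m\le M-2$, and that $1+s_{M-1}\ge B/\sigma^2$. Then Theorem~\ref{main} applies with $\Lambda^2=\max\{1,BJ\}$ and $N=1+\log_2^+(\sqrt B/\sigma)$.
\end{corollary}

For a smooth density $p$, condition (D1) is integration by parts with $\delta=-\mathrm{div}(pV)/p$. Condition (D2) allows data with no density. Neither asks for log-concavity or mixing. For example, let $\cE=u\cdot x+n^{-1/2}\sum_i\psi_i(a_i)$ with $|u|=1$ and $|\psi_i|\le1$. Taking $V=u$ gives
\[
\Lambda^2\le4(V_0+2)\max\{1,\E(\partial_u\log p)^2\},
\]
in which neither $n$ nor $d$ appears. The linear mask schedule $1-t$ is also covered, at a polynomial cost in $n$: for any $\eps\in(0,1)$, take $B=8n^2V_0/\eps^2+L^2d$ in (P2) and add $\eps$ to the error (Appendix~\ref{corproof}).

\section{Discussions and Limitations}

The collapse of importance weights onto one candidate is often read as a sign that guidance has failed. For regular properties, it is compatible with sampling the correct law. Related work is discussed in Appendix~\ref{related}.

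Our guarantees hold on average over targets, and do not cover a given extreme target. They are exponential in $k$, and the constants and the power of the error are not optimized. In particular, we do not derive the value $K\approx16$, and we report no experiments. The flow in Theorem~\ref{lower} is artificial, and natural models may need fewer samples.

We analyze the estimator with joint posterior samples, which can be obtained by running the frozen flow to its end. The implementation of TFG-Flow is cheaper. It samples from a product of marginals, updates tokens independently within a step, and guides a deterministic continuous flow by gradients. Our theorems do not cover these substitutions.

\appendix

\section{Pseudo code}\label{code}

\textbf{Input:} a posterior sampler, a predictor $\cE$, a target $c$, a width $\sigma$ and a sample size $K$.

\noindent For $m=0,\dots,M-1$:
\begin{enumerate}
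\item Draw $G^{(1)},\dots,G^{(K)}$ independently from the law of $G_M$ given $G_m$.
\item Select $j$ with probability proportional to $f_c(\cE(G^{(j)}))$.
\item Draw $G_{m+1}$ from its law given $G_m$ and $G_M=G^{(j)}$.
\end{enumerate}
\textbf{Output:} $G_M$.

\medskip
In a multimodal flow, step 3 copies the newly unmasked tokens from $G^{(j)}$ and adds an $\mathcal N(hX^{(j)},hI)$ increment to $Y$, where $h=s_{m+1}-s_m$. The last step returns $G^{(j)}$.

\section{Omitted Mathematical Derivations}

\subsection{From kernels to paths}

The following is a stopped variant of the Hellinger chain inequality of \citet{jayram}.

\begin{lemma}\label{chain}
Let $P,Q$ be Markov chains with the same initial state and kernels $P_m,Q_m$. For any events $\Omega_m$ determined by $G_m$,
\[
\TV(P,Q)\le P\Big(\bigcup_m\Omega_m^c\Big)+\Big(5\sum_m\E_P\big[\one_{\Omega_m}H^2(P_m,Q_m)\big]\Big)^{1/2}.
\]
\end{lemma}

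\begin{proof}
Let $L_m$ be the density, with respect to $P_m$, of the absolutely continuous part of $Q_m$. Since $Q\ge(\prod_mL_m)P$, we have $\TV(P,Q)\le\E_P(1-\prod_mL_m)_+$. Put $\beta_m=\sqrt{L_m}$ on $\Omega_m$ and $\beta_m=1$ otherwise. Let $y_m=\prod_{i<m}\beta_i$ and $\Psi(y)=(1-y)_+^2$. Since $(1-y^2)_+\le2(1-y)_+$,
\[
\TV(P,Q)\le P\Big(\bigcup_m\Omega_m^c\Big)+2\sqrt{\E_P\Psi(y_M)}.
\]
For $y,\beta\ge0$,
\[
\Psi(y\beta)\le\Psi(y)+2y(1-y)_+(1-\beta)+(1-\beta)^2.
\]
For $y\le1$ this holds because $\Psi'$ is $2$-Lipschitz, and for $y>1$ because $\Psi(y\beta)\le\Psi(\beta)$.

Write $h_m=\one_{\Omega_m}H^2(P_m,Q_m)$. Given the past, $1-\beta_m$ has mean $h_m/2$ and second moment at most $h_m$. Hence $\E_P\Psi(y_{m+1})\le\E_P\Psi(y_m)+\frac54\E_Ph_m$. Sum over $m$, starting from $\Psi(y_0)=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{criteria}}

\paragraph{Parts (a) and (b).} Let $\rho$ be the density of $\pi$, with respect to counting measure in (a) and Lebesgue measure in (b). Let $D_u=u+[-r,r]^k$, intersected with $\mathbb Z^k$ in (a). For a set $D$, put $\Ent_D(\rho)=\int_D\rho\log(\rho/\bar\rho)$, where $\bar\rho$ is the average of $\rho$ on $D$. Replacing the law of $Z$ given $U_r$ by the uniform law on $D_{U_r}$ can only increase the average relative entropy. Therefore
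\begin{equation}\label{window}
I(Z;G\mid U_r)\le\E\Big[(2r)^{-k}\int\Ent_{D_u}(\rho)\,du\Big].
\end{equation}
For a one-dimensional window $D$,
\[
\Ent_D(\rho)\le\int_D\frac{(\rho-\bar\rho)^2}{\bar\rho}
\le(\mathrm{osc}_D\sqrt\rho)^2\int_D\frac{(\sqrt\rho+\sqrt{\bar\rho})^2}{\bar\rho}
\le4|D|(\mathrm{osc}_D\sqrt\rho)^2.
\]
In (b), Cauchy--Schwarz bounds this by $16r^2\int_D|(\sqrt\rho)'|^2$. In (a), it gives $4|D|(|D|-1)$ times the sum of $(\sqrt{\rho(i+1)}-\sqrt{\rho(i)})^2$ over the edges of $D$. This prefactor vanishes if $2r<1$, and otherwise is at most $4(2r+1)2r\le32r^2$.

By tensorization of entropy for the uniform law on a box, the same bounds hold in dimension $k$, summed over the coordinate directions. Each point or edge lies in $D_u$ for a set of $u$ of volume at most $(2r)^k$. Substituting in \eqref{window} proves both claims.

\paragraph{Part (c).} Let $Z'$ be an independent copy of $Z$ given $U_r$. By convexity of relative entropy, and since $\KL(\mathcal N(sx,sI)\|\mathcal N(sx',sI))=s|x-x'|^2/2$,
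\[
I(Z;G\mid U_r)\le\E\,\KL\big(\nu_Z\,\|\,\nu_{Z'}\big)\le\tfrac12sL^2\,\E|Z-Z'|^2,
\]
where $\nu_z$ is the law of $G$ given $Z=z$. Finally, $\E|Z-Z'|^2\le2\E|Z-U_r|^2\le2kr^2$. \qed

\subsection{Proof of Lemma~\ref{softstone}}

By translation and scaling, take $z=0$ and $\sigma=1$. Let $\gamma$ be the standard Gaussian density. Draw $Z_1,\dots,Z_K$ independently from $\pi$, and put $\gamma_0=\gamma(c)$ and $\gamma_j=\gamma(c-Z_j)$. Let each $Z_j$ in turn be the center of $C$, with the others as competing candidates. This gives
\[
\E\,\phi^C(0)=\E\int\sum_{j=1}^K\frac{\gamma_j\gamma_0}{\gamma_0+\sum_{l\ge1,\,l\ne j}\gamma_l}\,dc.
\]
We bound the integral for fixed points. Let $j(c)\ge1$ maximize $\gamma_j$. For $j\ne j(c)$ the denominator is at least $\frac12\sum_{l\ge1}\gamma_l$. These terms sum to at most $2\gamma_0$, whose integral is $2$.

It remains to treat the single term $j=j(c)$. Partition $\{|x|>1\}$ by direction into $n_k$ pieces, with $n_k$ depending only on $k$, so that any two points of a piece make an angle with cosine at least $3/4$. In each occupied piece, choose one index of least norm as its \emph{leader}. The term of a leader $j$ is at most $\gamma_j$, so leaders contribute at most $n_k$ in total.

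Suppose that $j$ is not a leader, and put $w=c-Z_j$. If $|Z_j|>1$, let $l$ be the leader of its piece. Since $1<|Z_l|\le|Z_j|$,
\[
\frac{\gamma_0}{\gamma_0+\gamma_l}\le\Big(\frac{\gamma_0}{\gamma_l}\Big)^{1/|Z_l|}
=\exp\Big(\frac{|Z_l|}2-\frac{c\cdot Z_l}{|Z_l|}\Big)
\le e^{|w|-|Z_j|/4}\le e^{5|w|/4-|c|/4}.
\]
If $|Z_j|\le1$, use instead $1\le e^{(1+|w|-|c|)/4}$. In both cases the term is at most
\[
\gamma(w)\,e^{(1+5|w|)/4}\,e^{-|c|/4}\lesssim e^{-|c|/4},
\]
which is integrable. \qed

\subsection{Proof of Proposition~\ref{late}}

We may assume $\E F\ge\alpha$. Let $\mu_m=\E[F\mid G_m]$ and $\Omega_m=\{\mu_m\ge\alpha\}$. Stopping at the first $m$ with $\mu_m<\alpha$ gives $P^f(\bigcup_m\Omega_m^c)\le\alpha/\E F$. Define
\[
a_m=\int_0^1\Var_{P^f}\big(P^f(F>x\mid G_{m+1})\,\big|\,G_m\big)\,dx,\qquad
b_m=\int_0^1\Var_P\big(P(F>x\mid G_{m+1})\,\big|\,G_m\big)\,\frac{dx}x.
\]
By orthogonality of martingale increments,
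\begin{equation}\label{orth}
\sum_m\E_{P^f}a_m\le\frac14,\qquad
\sum_m\E_Pb_m\le\int_0^1P(F\le x)\frac{dx}x=\E\log(1/F).
\end{equation}
For a positive function $g$, let $R_g$ be the kernel $P_m$ reweighted by $\E[g(F)\mid G_{m+1}]$ and normalized. Then $P^f_m=R_{\mathrm{id}}$. Put $g_\lambda(x)=x/(x+\lambda)$. By \eqref{kernel}, $Q_m$ is a mixture of the kernels $R_{g_\lambda}$ with $0<\lambda\le K-1$. The mixing law has density $K\E[g_\lambda(F)\mid G_m]\le K$ with respect to the law of $S$. We bound each component on $\Omega_m$.

\paragraph{Large $\lambda$.} Let $\lambda\ge K\alpha/4\ge1$, and put $h(x)=\lambda/(x+\lambda)\ge1/2$. Since $g_\lambda(x)=xh(x)/\lambda$,
\[
\frac{dR_{g_\lambda}}{dP^f_m}=\frac{\E_{P^f}[h(F)\mid G_{m+1}]}{\E_{P^f}[h(F)\mid G_m]}.
\]
Write $h(F)=1+\int_0^1h'(x)\one\{F>x\}\,dx$, where $|h'|\le1/\lambda$. By Cauchy--Schwarz, the numerator has conditional variance at most $a_m/\lambda^2$. Using $H^2\le\chi^2$, we obtain $H^2(P^f_m,R_{g_\lambda})\le64a_m/(K\alpha)^2$.

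\paragraph{Small $\lambda$.} Both $g=\mathrm{id}$ and $g=g_\lambda$ satisfy $g(0)=0$, $g\le1$ and $0\le g'(x)\le1/x$ on $(0,1]$. The same integral representation therefore bounds the conditional variance of $\E[g(F)\mid G_{m+1}]$ under $P$ by $b_m$. Its conditional mean is at least $\mu_m/K\ge K^{-2}$. Thus $H^2(R_g,P_m)\le K^4b_m$, and the triangle inequality gives $H^2(P^f_m,R_{g_\lambda})\le4K^4b_m$.

The variable $S$ is a sum of independent terms in $[0,1]$, with mean at least $K\alpha/2$. By the Chernoff bound, $\{\lambda<K\alpha/4\}$ has mixing weight at most $Ke^{-K\alpha/16}$.

\paragraph{Summation.} By convexity of $H^2$, the inequality $P^f\le KP$ and \eqref{orth},
\[
\sum_m\E_{P^f}\big[\one_{\Omega_m}H^2(P_m^f,Q_m)\big]\le\frac{16}{(K\alpha)^2}+4K^6e^{-K\alpha/16}\,\E\log(1/F).
\]
Lemma~\ref{chain} completes the proof. \qed

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

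\paragraph{Parameters.} Define $\eps$ by $K\eps^{2+3k/2}=\Lambda^kN^{k+1}(\log K)^{1+k/2}$. We must show that the error is $\lesssim\eps$, so we may assume $\eps\le1/200$. Then $K\ge\Lambda N\eps^{-2}\log K$. Set
\[
\alpha=\frac{200\log K}{K\eps},\qquad\theta=\frac{\eps}{\Lambda\sqrt N},\qquad\ell=\sqrt{4k\log K}.
\]
These satisfy $4/K\le\alpha\le1$, $1/K\le\theta\le1$ and
\begin{equation}\label{budget}
\alpha\,\ell^k\Lambda^kN^{k+1}\eps^{-3k/2}\lesssim\eps.
\end{equation}

Let $m_*$ be the first $m$ with $\theta v_m\le\ell\sigma$, or $M$ if there is none. For $m<m_*$ we have $v_m>\sigma$. Group these steps into \emph{epochs} according to the value of $\lfloor\log_2(v_0/v_m)\rfloor$. There are at most $N$ epochs. Each is an interval $a\le m<b$, and $v_b\ge v_a/4$ because the grid skips no scale. Give the epoch the radius $r=\theta v_a>\ell\sigma$.

Let $P^Z$ be the law of the path given $Z$. It is also the law given $(Z,C)$, and its kernels are $P^Z_m$. For fixed $(Z,C)$, we apply Lemma~\ref{chain} to $P^Z$ and $Q^C$ up to time $m_*$, with
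\[
\Omega_m=\big\{|C-Z|\le\ell\sigma\big\}\cap\big\{\pi_m(\{z:|z-Z|\le r\})\ge\alpha\big\}.
\]
All expectations below are under the joint law of the unguided path and $C$.

\paragraph{Step 1: candidates stay near the target.} First, $P(|\xi|>\ell)\le2kK^{-2}\lesssim\eps$. Now fix an epoch and tile $\R^k$ by cubes of diameter $r$. For a cube $D$, let $T$ be the first $m\ge a$ with $\pi_m(D)<\alpha$. Then
\[
P(Z\in D,\ T<b\mid G_a)=\E[\pi_T(D)\one\{T<b\}\mid G_a]\le\alpha.
\]
By (R1), $Z$ lies within $v_a\sqrt{N/\eps}$ of $\E[Z\mid G_a]$ except with probability $\eps/N$. This ball meets $\lesssim(\Lambda N\eps^{-3/2})^k$ cubes. If the second condition in $\Omega_m$ fails, then the cube containing $Z$ has $\pi_m$-mass below $\alpha$. Summing over cubes and epochs and using \eqref{budget},
\begin{equation}\label{bad}
P\Big(\bigcup_{m<m_*}\Omega_m^c\Big)\lesssim\eps.
\end{equation}

\paragraph{Step 2: nearby selections.} By \eqref{kernel} and convexity,
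\begin{equation}\label{split}
H^2(P^Z_m,Q^C_m)\le\int\phi^C_m(z)\,H^2(P^Z_m,P^z_m)\,\pi_m(dz).
\end{equation}
Consider first the part with $|z-Z|\le4r$. Let $U=U_{4r}$, let $\bar P_m^u$ be the law of $G_{m+1}$ given $G_m$ and $U=u$, and put
\[
\Delta_m(z)=(8r)^{-k}\int_{z+[-4r,4r]^k}\KL(P^z_m\|\bar P^u_m)\,du.
\]
Then $\E\Delta_m(Z)=I(Z;G_{m+1}\mid G_m,U)$. The cubes around $z$ and $Z$ share at least a fraction $2^{-k}$ of their volume. Averaging the triangle inequality through $\bar P_m^u$ over their intersection gives
\[
H^2(P^Z_m,P^z_m)\le2^{k+1}\big(\Delta_m(Z)+\Delta_m(z)\big).
\]
For the first term we use $\int\phi^C_m\,d\pi_m=1$. For the second, note that $C\sim\pi_m*\mathcal N(0,\sigma^2I)$ given $G_m$, and that $\Delta_m(z)$ does not depend on $C$. Lemma~\ref{softstone} therefore gives
\[
\E\int\phi^C_m(z)\Delta_m(z)\,\pi_m(dz)\lesssim\E\Delta_m(Z).
\]
Given $G_{m+1}$, the state $G_m$ is independent of $(Z,U)$. So the chain rule gives
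\[
\E\Delta_m(Z)=I(Z;G_{m+1}\mid U)-I(Z;G_m\mid U).
\]
Summed over the epoch, the nearby part of \eqref{split} thus has expectation at most a constant times
\begin{equation}\label{near}
I(Z;G_b\mid G_a,U)\le I(Z;G_b\mid U)\le\frac{\Lambda^2(4r)^2}{v_b^2}\le\frac{256\,\eps^2}N.
\end{equation}

\paragraph{Step 3: distant selections.} On $\Omega_m$, a point $z$ with $|z-Z|>4r$ is more than $3r$ from $C$. Except with probability $(1-\alpha)^{K-1}$, some competing candidate is within $2r$ of $C$. Hence
\[
\phi^C_m(z)\le K(1-\alpha)^{K-1}+Ke^{-5r^2/2\sigma^2}\le2K^{-9}.
\]
Also $H^2(P^Z_m,P^z_m)\le2\KL(P^Z_m\|P_m)+2\KL(P^z_m\|P_m)$. On $\Omega_m$, the distant part of \eqref{split} therefore contributes at most $8K^{-9}I(Z;G_{m+1}\mid G_m)$ in expectation. Over the epoch these informations sum to
\[
I(Z;G_b\mid G_a)\le I(Z;U\mid G_a)+I(Z;G_b\mid G_a,U).
\]
The last term is bounded by \eqref{near}. Since Gaussians maximize entropy at given variance, (R1) gives
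\[
I(Z;U\mid G_a)\le\frac k2\log\frac{2\pi e(v_a^2+16kr^2)}{k(8r)^2}\lesssim\log K.
\]
So the distant part contributes $\lesssim K^{-8}\le\eps^2/N$ per epoch.

Summing Steps 2 and 3 over the epochs gives $\sum_{m<m_*}\E[\one_{\Omega_m}H^2(P^Z_m,Q^C_m)]\lesssim\eps^2$. Write a subscript $*$ for laws of the path up to $m_*$. Since $P^C=\E[P^Z\mid C]$, Lemma~\ref{chain}, Jensen's inequality and \eqref{bad} give
\begin{equation}\label{early}
\E\,\TV(P^C_*,Q^C_*)\le\E\,\TV(P^Z_*,Q^C_*)\lesssim\eps.
\end{equation}

\paragraph{Step 4: the late steps.} If $m_*=M$, we are done. Otherwise $v_{m_*}\le\ell\sigma/\theta$. The full error is at most \eqref{early} plus the expected distance between the two continuations from $G_{m_*}$, where $G_{m_*}$ is drawn from $P^C$. Apply Proposition~\ref{late} to the flow started at $G_{m_*}$, with weight $f_C$.

Its mean weight is $\mu=(2\pi\sigma^2)^{k/2}p(C\mid G_{m_*})$, where $p(\cdot\mid G_{m_*})$ is the conditional density of $C$. Let $R=\ell\sigma/(\theta\sqrt\eps)$. By (R1), $C$ lies within $R$ of $\E[Z\mid G_{m_*}]$ except with probability $\lesssim\eps$. On this ball, the density of $C$ cancels against $\mu$. By \eqref{budget},
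\[
\E\min\{1,\alpha/\mu\}\lesssim\eps+\alpha(R/\sigma)^k
=\eps+\alpha\,\ell^k\Lambda^kN^{k/2}\eps^{-3k/2}\lesssim\eps.
\]
The second term of Proposition~\ref{late} is $9/(K\alpha)\le\eps$. For the third,
\[
\E\int\log\frac1{f_C}\,d\pi_{m_*}\le\frac{2v_{m_*}^2+k\sigma^2}{2\sigma^2}\lesssim\frac{\ell^2}{\theta^2}\lesssim K^4,
\]
while $K^3e^{-K\alpha/32}\le K^{-3}$. Its expectation is therefore $\lesssim1/K\le\eps$. \qed

\paragraph{Inexact posterior samples.} Let $\widehat Q^c$ be the path law with the inexact sampler, whose error at the current state is $e_m(G_m)$. The kernels of $\widehat Q^c$ and $Q^c$ differ by at most $Ke_m(G_m)$ in total variation. Let $T$ be the first time at which the likelihood ratio of $Q^c$ to $P^c$ on the path so far exceeds $2$, allowing the value $\infty$. Then $Q^c(T\le M)\ge2P^c(T\le M)$, so $Q^c(T\le M)\le2\TV(P^c,Q^c)$.

Couple $Q^c$ and $\widehat Q^c$ step by step. The probability that they first differ in a step $m<T$ is at most $2K\E_{P^c}e_m(G_m)$. Averaging over $C$ turns $P^C$ into $P$, and so
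\[
\E\,\TV(P^C,\widehat Q^C)\le3\,\E\,\TV(P^C,Q^C)+2K\sum_m\eta_m.
\]

\subsection{Proof of Theorem~\ref{lower}}

\paragraph{Construction.} Take a large integer $h$, and let $L=4^h$ and $M=2L$. Let $\zeta_1,\dots,\zeta_M$ be independent, with a fixed bounded symmetric density supported in $\{1/2\le|x|\le1\}$ and of finite Fisher information $J_0$. Let $T$ be independent and uniform on $\{1,\dots,M\}$. If $T\le L$, we say that a \emph{jump} occurs at $T$, and we set $\omega_T=2^h$ and $\omega_{T+1}=\dots=\omega_{T+h}=0$. All other $\omega_j$ equal $1$. Define
\[
G_m=(\omega_j,\zeta_j)_{j\le m},\qquad y_m=\sum_{j\le m}2^{-j}\omega_j\zeta_j,\qquad Z=y_M.
\]
Take $v_m=2^{-m}$ for $m<M$, $v_M=0$ and $\sigma=2^{1-M}$. The grid skips no scale, and $N=M$.

\paragraph{Regularity.} Since $\E\omega_j^2\le3/2$, we have $\E|Z-y_m|^2\le v_m^2$, which gives (R1). For (R2), fix $m<M$ and let $j$ be the first index after $m$ with $\omega_j\ne0$. Either $j=m+1$, or a jump occurred at some $T\le m$ and $j=T+h+1$. Condition on $T$ and on every $\zeta_i$ except $\zeta_j$. Convexity of Fisher information gives
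\[
\E\mathcal J(\pi_m)\le J_0\Big(4^{m+1}+\frac1{2L}\sum_{i\le m}4^{i+h+1}\Big)\le7J_04^m.
\]
By Proposition~\ref{criteria}(b), (R2) holds with $\Lambda_k^2=\max\{1,28J_0\}$.

\paragraph{A distinguishing event.} Let $\Omega^c_\star$ be the event that a jump occurs and $|c-y_T|\le2^{1-T-h}$. It is determined by $c$ and the output $G_M$. After a jump, $|Z-y_T|\le2^{-T-h}$. Also $\sigma|\xi|\le2^{-L-h}$ with probability tending to one as $h\to\infty$. Hence $\E P^C(\Omega^C_\star)\ge1/2-o(1)$.

Now fix $c$ and a selection rule. Call step $j\le L$ \emph{eligible} if there was no earlier jump and
\[
\tfrac14\,2^{h-j}\le|c-y_{j-1}|\le2\cdot2^{h-j}.
\]
On $\Omega^c_\star$ the jump occurs at an eligible step. If $j<j'$ are both eligible and $h\ge4$, then $|y_{j'-1}-y_{j-1}|\le2^{1-j}\le2^{h-j}/8$. This forces $2\cdot2^{h-j'}\ge2^{h-j}/8$, so $j'\le j+4$. Every path therefore has at most five eligible steps.

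At an eligible step $j$, the unguided kernel jumps with probability at most $1/L$. Given a jump, it lands within $2^{1-j-h}$ of $c$ with probability $\lesssim(2^{-2h})^k=L^{-k}$. By a union bound over the candidates, the kernel of any selection rule is at most $K$ times the unguided kernel. So the rule gives $\Omega^c_\star$ probability $\lesssim KL^{-k-1}$. This is below $1/8$ when $K\le a_kN^{k+1}$ and $a_k$ is small enough. \qed

\subsection{Proof of Theorem~\ref{binary}}

The case $K=1$ is trivial, so let $K\ge2$. Let $\mu_m$ be the probability, given $G_m$, that the clean sample has weight $1$. Relative to the posterior, the selected sample has density $(1-(1-\mu_m)^K)/\mu_m$ on samples of weight $1$, and $(1-\mu_m)^{K-1}$ on the rest. Averaging given $G_{m+1}$ yields
\[
\frac{dQ_m}{dP_m}=1+b(\mu_m)(\mu_{m+1}-\mu_m),\qquad
b(x)=\frac{1-(1-x)^{K-1}}x=\sum_{j=0}^{K-2}(1-x)^j.
\]
Let $\Phi(x)=\exp\int_0^xb$. Writing $y=1-x$ and using $1-y^{K-1}\le(K-1)x$,
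\[
x^2(b'+b^2)=y^{K-2}\big((K-1)x-y(1-y^{K-1})\big)\ge0.
\]
So $\Phi$ is convex, and its tangent inequality gives $dQ_m/dP_m\le\Phi(\mu_{m+1})/\Phi(\mu_m)$. The product telescopes to at most $\Phi(1)=\exp\sum_{j<K}1/j$. This is less than $e^{\gamma}K<1.79K$, where $\gamma$ is Euler's constant.

For sharpness, let the martingale $\mu_m$ start near $0$ and, at each step, either rise by a small fixed amount or fall to $0$. On the path that reaches $1$, the likelihood ratio tends to $\Phi(1)$ as the starting value and the step size tend to zero. \qed

\subsection{Proofs of the corollaries}\label{corproof}

\paragraph{Proof of Corollary~\ref{mrf}.} Here constants may depend on $k,D,\kappa,B$. We show regularity with $v_m^2=A(1+n(1-t_m))$ for a large constant $A$. The claims about the grid and $N$ then follow.

For (R1) with $t\le1/2$, use the variance bound in (ii). For $t\ge1/2$, let $\Gamma_i$ consist of $i$ and its neighbors, and estimate $Z$ by
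\[
\sum_i\psi_i\,t^{-|\Gamma_i|}\,\one\{\text{all of }\Gamma_i\text{ is unmasked}\}.
\]
Given the data, this estimate is unbiased. Each term has variance at most $B^2(t^{-D-1}-1)=O(1-t)$, and is correlated with at most $(D+1)^2$ terms. The mean squared error is therefore $O(n(1-t))$.

For (R2), fix $j\le k$. Among the sites in (iii), greedily choose a set $\mathcal I$ of at least $\kappa n/(D+1)^4$ sites at mutual distance at least $5$. Each $i\in\mathcal I$ has two letters $b_i,b_i'$ and a pattern on the at most $D^2$ other sites within distance $2$, such that under this pattern the change from $b_i$ to $b'_i$ adds $e_j$ to $\cE$. Call $i$ \emph{ready} if it is masked and its pattern is present.

Condition on the mask and on all tokens outside $\mathcal I$. The tokens in $\mathcal I$ are now independent, and $\cE$ is additive in them. By (i), the law of a ready token is a mixture that, with probability $2\kappa$, is uniform on $\{b_i,b_i'\}$. Let $L$ count the ready tokens that use this component. Condition also on which tokens these are, and on all the other tokens. The noisy state is then determined, and $Z$ is a constant plus $e_j$ times a $\mathrm{Bin}(L,1/2)$ variable.

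If $\rho$ is the mass function of that variable and $B'\sim\mathrm{Bin}(L+1,1/2)$, then
\[
H^2(\rho,\rho(\cdot-1))\le\sum_i\frac{(\rho(i)-\rho(i-1))^2}{\rho(i)+\rho(i-1)}
=2\,\E\Big(\frac{L+1-2B'}{L+1}\Big)^2=\frac2{L+1}.
\]
The patterns occupy disjoint sets of sites, and by (i) each has probability at least $\kappa^{D^2}$ given the tokens elsewhere. So $L$ stochastically dominates $\mathrm{Bin}(|\mathcal I|,q)$ with $q=2\kappa^{D^2+1}(1-t)$. By convexity of $H^2$,
\[
\E H^2(\pi,\pi(\cdot-e_j))\le\E\frac2{L+1}\le2\min\Big\{1,\frac1{|\mathcal I|q}\Big\}=O\Big(\frac1{1+n(1-t)}\Big).
\]
Proposition~\ref{criteria}(a) gives (R2). At $t=0$, the same decomposition gives $\max_zP(Z=z)\le\E(L+1)^{-1/2}=O(n^{-1/2})$. \qed

\paragraph{Proof of Corollary~\ref{multi}.} Take $v_m^2=B/(1+s_m)$, so that $v_M=0$. The grid skips no scale. Let $q\le1/(1+s)$ be the mask probability.

For (R1), it suffices to give an estimate with mean squared error at most $(B-V_0)/s$ for $s>0$, since $\min\{V_0,(B-V_0)/s\}\le B/(1+s)$. Under (P1), use the conditionally unbiased estimate
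\[
\Theta Y_s/s+(1-q)^{-1}\sum_{i\text{ unmasked}}\psi_i(a_i).
\]
Its mean squared error is $\|\Theta\|_F^2/s+\frac q{1-q}\sum_i\E|\psi_i|^2$, and $q/(1-q)\le1/s$. Under (P2), evaluate $\cE$ at $Y_s/s$ with the masks filled arbitrarily. The mean squared error is at most $2L^2d/s+2D^2nq$.

Under (D2), condition (R2) is Proposition~\ref{criteria}(c). Under (D1), fix a noisy state $G$ with continuous part $y$. Its likelihood $\chi(x,a)$ is proportional to $\exp(-|y-sx|^2/2s)$ times the indicator that $a$ agrees with the unmasked tokens. At $s=0$, take $\chi=1$. Apply (D1) to $g=\varphi(\cE)\chi$ with $\varphi\in C_c^\infty(\R^k)$. Since $\nabla_x\chi=(y-sx)\chi$ and $Y_s-sX=W_s$,
\[
\E[\nabla\varphi(Z)\mid G]=\E\big[\varphi(Z)(\delta-V^{\mathsf T}W_s)\mid G\big].
\]
Thus $\pi$ has a weakly differentiable density, with score $-\E[\delta-V^{\mathsf T}W_s\mid Z,G]$. Since $W_s$ is independent of the data,
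\[
\E\mathcal J(\pi)\le\E|\delta|^2+s\,\E\|V\|_F^2\le J(1+s)/4.
\]
Proposition~\ref{criteria}(b) gives $I(Z;G_m\mid U_r)\le BJr^2/v_m^2$. \qed

\paragraph{The linear mask schedule.} Let $t_*$ be the first grid time with $t_*\ge1-\eps/n$. Modify the flow so that all tokens are unmasked at grid times after $t_*$. At grid times $t\le t_*$ with $t<1$, the grid condition gives $1+s\le8n^2/\eps^2$. At later times, the mean squared error is at most $\min\{V_0,L^2d/s\}$. So (R1) holds for the modified flow with $B=8n^2V_0/\eps^2+L^2d$. The proof of (R2) did not use the mask schedule.

On paths with no mask left at $t_*$, the modification changes neither $P^c$ nor $Q^c$. The remaining paths have average $P^C$-probability at most $n(1-t_*)\le\eps$. Hence the error for the original flow exceeds that for the modified flow by at most $\eps$.

\section{Discussion of Related Work}\label{related}

\paragraph{Monte Carlo guidance.} The closest result is Theorem 3.4 of \citet{lin}. It applies to each target and to any predictor bounded away from zero, but concerns one step and depends on the smallest weight. Other methods based on sampling and weighting include those of \citet{lgd}, \citet{svdd}, \citet{feng} and \citet{ddoit}. \citet{db} study the finite-sample bias of plug-in guidance. \citet{zhu} obtain guarantees uniform in the discretization, using approximate value functions and a Metropolis correction. To our knowledge, Theorem~\ref{main} is the first to show that the uncorrected estimator samples the conditional law with exponentially fewer samples than importance sampling requires.

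\paragraph{Conditioning on rare values.} Multilevel splitting and rare-event approximate Bayesian computation also have costs polylogarithmic in the tolerance \citep{guyader,prangle}. Those analyses assume exact or well-mixed sampling from intermediate conditional laws. Twisted particle methods rely on intermediate weight functions supplied by the user \citep{delmoral,tds}. Here the algorithm uses only unguided posterior samples and one fixed predictor. \citet{biau} analyze one-shot approximate Bayesian computation as a nearest-neighbor method.

\paragraph{Hardness.} Structural assumptions are to be expected. Posterior sampling with diffusion priors is cryptographically hard in general \citep{gupta}. For worst-case instances it is NP-hard even with a single squared linear measurement at exponentially fine precision \citep{mrr}.

\paragraph{Borrowed techniques.} The cones in Lemma~\ref{softstone} come from \citet{stone}, and Lemma~\ref{chain} is a variant of an inequality of \citet{jayram}. The proof of Corollary~\ref{mrf} uses two devices from local limit theory: conditioning on the complement of a separated set \citep{dt} and extracting fair coins \citep{dm}. The use of (D1) is the standard integration by parts of Malliavin calculus.

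\end{document}
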